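# How Many Evaluations Make Every Parallelogram of a Lipschitz Bracket Small?

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

The values of a univariate Lipschitz function at finitely many points confine its graph to a chain of parallelograms. A known estimation procedure bisects the largest parallelogram until every area is within a tolerance. We study how few evaluations a deterministic procedure needs to meet this stopping rule in the worst case, and hence how far bisection can be improved.

## Abstract

Suppose that the end values of a function with a known Lipschitz constant determine a parallelogram of area $A$, and that sampling stops when every parallelogram has area at most $\delta<A$. We prove that $\lceil 2\sqrt{\lceil A/\delta\rceil}\,\rceil$ evaluations, including the two endpoints, always suffice, and that the interior points can be chosen in two rounds. For every value of $A/\delta$, no deterministic adaptive procedure can guarantee fewer when the chord joining the end values is steep enough. In contrast, when the slope of the chord is less than $\sqrt{2/3}$ times the Lipschitz constant in absolute value and $\delta$ is small, a uniform grid is exactly optimal. For all end values, the better of these two designs is within a factor $2/\sqrt3$, plus two evaluations, of the optimum. We also find the exact worst case of midpoint bisection as a function of $A/\delta$. For given end values, its worst case is at most twice the optimum, and the factor two is sharp.

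**Key words:** Lipschitz functions, bracketing, adaptive sampling, worst case analysis, lower bounds.

## 1 Introduction

When a function is expensive to evaluate, a bound on its slope turns a few evaluations into guaranteed upper and lower bounds. Between neighboring sample points these bounds enclose a parallelogram. Zabinsky, Smith and Kristinsdottir [9] sample the midpoint of the parallelogram of largest area, and stop when that area is at most $\delta$. They prove that each step removes as much area as a single step can be guaranteed to remove. From this they infer that the procedure uses the fewest iterations. An optimal step need not belong to an optimal plan, however, and their analysis does not determine how many evaluations the stopping rule requires.

The corresponding question for the *total* area is well understood, because it amounts to numerical integration. Sukharev [8] constructs a sequentially optimal algorithm for it. Baran, Demaine and Katz [1] determine, up to a constant factor, how well an adaptive algorithm can compete with the best sample points for the given function. For monotone functions, where rectangles replace parallelograms, Kiefer [5] shows that equally spaced points are optimal for deterministic integration. Bisection of the largest rectangle is studied by Novak [7] and by Gaillard, Gerchinovitz and de Montbrun [3]. Korneichuk [6] shows that adaptive sampling helps in the uniform recovery of monotone Hölder functions with fixed end values.

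Bisecting until *each* piece is small goes back to Birman and Solomyak [2], and a general treatment of the asymptotic order is given by Kesseböhmer and Niemann [4]. If the first parallelogram has area $A$, the method of [2] gives the order $\sqrt{A/\delta}$ for our problem. The straight line shows that at least $\sqrt{A/\delta}$ intervals are needed. We know of no earlier determination of the best constant when the sample points are unrestricted.

In this paper we find the exact worst case count for every value of $A/\delta$ (Theorems 1 and 2). It is asymptotically twice the count for the straight line. No single function can establish this lower bound, since every function can be bracketed as cheaply as the straight line by someone who knows it in advance. The proof instead constructs the function in response to the procedure, using a splitting property of the numbers $\lfloor n^2/4\rfloor$.

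We then take the slope of the chord through the end values into account (Theorem 3). For small $\delta$, adaptive sampling saves nothing when this slope is below $0.816L$ in absolute value, and saves a fixed proportion of the evaluations when it is above $0.867L$. Here $L$ is the Lipschitz constant. Finally, we compare the midpoint procedure with these bounds (Theorem 4). All procedures in this paper are deterministic.

## 2 Methodology

Let $f:[a,b]\to\mathbb R$ satisfy $|f(x)-f(y)|\le L|x-y|$ with $L$ known. By [9, Theorem 3], the parallelogram between neighboring sample points $x<y$ has area

$$\frac{L^2(y-x)^2-(f(y)-f(x))^2}{2L}.$$

An *instance* consists of $a,b,f(a),f(b),L$ and $\delta$. Let $A$ be the area of the parallelogram over $[a,b]$, and put

$$h=(b-a)\sqrt{\frac{L}{2\delta}},\qquad \sigma=\frac{|f(b)-f(a)|}{L(b-a)},\qquad X=\frac A\delta=h^2(1-\sigma^2).$$

We assume throughout that $X>1$, since otherwise there is nothing to do. Every pair $X>1$, $0\le\sigma<1$ arises from some instance. Replacing $f$ by $-f$ if necessary, we take $f(b)\ge f(a)$.

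A *procedure* chooses each sample point from the instance and the values seen so far. It may stop only when all parallelograms have area at most $\delta$. Its *cost* on an instance is the largest number of evaluations that it uses on any $L$-Lipschitz function with the given end values. The two endpoints are counted, so $N$ final intervals correspond to $N+1$ evaluations. We write $E^*$ for the least cost of any procedure on the instance.

Multiplying $x$ by $\sqrt{L/(2\delta)}$ and $f$ by $1/\sqrt{2L\delta}$ makes $L=1$, $\delta=1/2$ and $b-a=h$. We use these units from now on. If an interval $I$ has length $h_I$ and $f$ changes by $d_I$ across it, we define its *size* and its *slack* by

$$X_I=h_I^2-d_I^2,\qquad v_I=h_I-|d_I|.$$

The interval is *finished* if $X_I\le1$, which says that its parallelogram has area at most $\delta$. Since $X_I=v_I(2h_I-v_I)$ and $0\le v_I\le h_I$, it is finished exactly when $v_I\le\varphi(h_I)$, where

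$$\varphi(y)=\begin{cases}y-\sqrt{y^2-1}&\text{for } y>1,\\ +\infty&\text{for } y\le1.\end{cases}$$

On $(1,\infty)$ the function $\varphi$ is decreasing and convex, takes values in $(0,1)$, and satisfies

$$2y\,\varphi(y)=1+\varphi(y)^2. \tag{1}$$

The whole interval has size $X$ and slack $v=h(1-\sigma)>0$, and

$$2hv=X+v^2,\qquad v^2=\rho X,\qquad\text{where }\rho=\frac{1-\sigma}{1+\sigma}. \tag{2}$$

Let $q_n=\lfloor n^2/4\rfloor$, which is the maximum of $K(n-K)$ over integers $K$. Define

$$Q(X)=\min\{n\ge1:q_n\ge X\}=\left\lceil 2\sqrt{\lceil X\rceil}\right\rceil=\min_{K=1,2,3,\dots}\left(K+\left\lceil \frac XK\right\rceil\right). \tag{3}$$

The *two-round procedure* is as follows.

**Step 1** From the end values, compute $X$ and $K=\lfloor Q(X)/2\rfloor$.

**Step 2** Divide $[a,b]$ into $K$ equal intervals and evaluate $f$ at the division points. Compute the sizes $X_1,\dots,X_K$ of these intervals.

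**Step 3** For each $i$ with $X_i>1$, divide the $i$th interval into $\lceil X_i\rceil$ equal parts and evaluate $f$ at the division points. Stop.

The evaluations within Step 2 can be made in parallel, as can those within Step 3. We also consider the *uniform grid* with $\lceil h\rceil$ equal intervals. It costs $\lceil h\rceil+1$ evaluations and always succeeds, because an interval of length at most 1 is finished.

## 3 Two-round sampling

Theorem 1 bounds the cost of the two-round procedure. Lemma 2 then gives a general way to answer the queries of an arbitrary procedure, and Lemma 3 supplies the inequality needed to apply it. Together they give the matching lower bound, Theorem 2.

We begin with two elementary facts. The first is familiar from Lipschitz integration [8], and for $k=2$ it is the one-step guarantee of [9].

**Lemma 1** *(a) If $I$ is divided into $k$ equal parts, their sizes sum to at most $X_I/k$.*

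*(b) If $I$ is divided into any two parts, of sizes $X_1$ and $X_2$, then $\sqrt{X_1}+\sqrt{X_2}\le\sqrt{X_I}$. In particular, an interval that contains an unfinished interval is unfinished.*

**Proof.** In (a), the changes $d_i$ of $f$ over the parts sum to $d_I$, so $\sum d_i^2\ge d_I^2/k$. The squared lengths sum to $h_I^2/k$. In (b), write each size as $(h_i-d_i)(h_i+d_i)$. Both factors are nonnegative and additive, so the Cauchy–Schwarz inequality applies. ■

**Theorem 1** *The two-round procedure finishes every interval and uses at most $Q(X)$ evaluations.*

**Proof.** By Lemma 1(a), each part created in Step 3 has size at most $X_i/\lceil X_i\rceil\le1$. Put $n=Q(X)$. Then $K(n-K)=q_n\ge X$, so

$$\sum_iX_i\le X/K\le n-K.$$

Step 3 makes $\lceil X_i\rceil-1<X_i$ evaluations in each interval that it divides. It therefore makes at most $n-K-1$ in all. The endpoints and Step 2 account for $K+1$ more. ■

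If $f$ were known, $\lceil\sqrt X\rceil$ intervals would suffice. Indeed, one can cut off intervals of size exactly 1 from the left until the remainder is finished. By Lemma 1(b), each cut lowers the square root of the remaining size by at least 1. A lower bound near $2\sqrt X$ must therefore exploit the procedure's ignorance of $f$.

Call a family of functions $W_m:(0,\infty)\to[0,\infty]$, $m\ge1$, *admissible* if $W_1=0$ and the following holds. For all $m\ge2$ and $h_1,h_2>0$, there are integers $i,j\ge1$ with

$$i+j=m,\qquad W_i(h_1)+W_j(h_2)\le W_m(h_1+h_2). \tag{4}$$

For $m=2$ this condition is automatic.

**Lemma 2** *Let $(W_m)$ be admissible, and suppose that $v>W_n(h)$. For every procedure of finite cost, there is a function with the given end values on which the final intervals $I$ can be assigned integer labels $m_I\ge1$ and credits $w_I\ge0$ such that*

$$\sum_I m_I\ge n,\qquad \sum_I w_I=v,\qquad W_{m_I}(h_I)<w_I\le\varphi(h_I)\ \text{ whenever } m_I\ge2. \tag{5}$$

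**Proof.** We answer the queries one at a time, keeping the data nondecreasing. Give $[a,b]$ the label $n$ and the credit $v$. For each current interval we maintain

$$v_I\ge\min\{w_I,h_I\},\qquad w_I>W_{m_I}(h_I)\ \text{ if } m_I\ge2. \tag{6}$$

Suppose that a query divides $I$ into lengths $h_1$ and $h_2$. If $m_I\ge2$, take the new labels $i,j$ from (4), and split the credit as $w_I=w_1+w_2$ with $w_1>W_i(h_1)$ and $w_2>W_j(h_2)$. If $m_I=1$, give each part the label 1 and half the credit. In both cases

$$\min\{w_1,h_1\}+\min\{w_2,h_2\}\le\min\{w_I,h_I\}\le v_I\le h_1+h_2.$$

Hence we can write $v_I=v_1+v_2$ with $\min\{w_k,h_k\}\le v_k\le h_k$ for $k=1,2$. We return the value that makes the function rise by $h_1-v_1$ on the left part and by $h_2-v_2$ on the right part. This preserves (6) and the total credit, and it does not decrease the sum of the labels.

At every stage, the piecewise linear interpolant of the data is 1-Lipschitz and reproduces all answers. Since the cost is finite, the procedure must stop, and then every interval is finished. If $h_I\le1$, the bound $w_I\le\varphi(h_I)$ is trivial. If $h_I>1$, it follows from $\min\{w_I,h_I\}\le v_I\le\varphi(h_I)<h_I$. ■

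**Lemma 3** *For every $c>0$, the family $W_m(y)=cq_m/y$ is admissible.*

**Proof.** By scaling, we may take $h_1=t$ and $h_2=m-t$ with $0<t<m$. We need $i,j\ge1$ with $i+j=m$ and

$$\frac{4q_i}{t}+\frac{4q_j}{m-t}\le\frac{4q_m}{m}. \tag{7}$$

Note that $4q_i$ equals $i^2$ for even $i$ and $i^2-1$ for odd $i$. When $i+j=m$, we also have

$$\frac{i^2}{t}+\frac{j^2}{m-t}=m+\frac{m(i-t)^2}{t(m-t)}. \tag{8}$$

Suppose first that $m$ is even. Choose an odd $i$ with $1\le i\le m-1$ and $|i-t|\le1$. Then $j$ is odd too, and the left side of (7) equals

$$m+\frac{m\big((i-t)^2-1\big)}{t(m-t)}\le m=\frac{4q_m}{m}.$$

Now suppose that $m\ge3$ is odd, so that the right side of (7) is $m-1/m$. Exactly one of $i,j$ is odd. By (8), inequality (7) is equivalent to

$$|i-t|\le\frac{m-t}{m}\quad\text{if $i$ is odd},\qquad\qquad |i-t|\le\frac tm\quad\text{if $i$ is even}.$$

One of the integers $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$ is odd and the other is even. Their distances from $t$ sum to 1, and so do the two permitted distances. At least one of them therefore satisfies its condition. Neither $i=0$ nor $i=m$ does, so the integer obtained lies between 1 and $m-1$. ■

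**Theorem 2** *Let $\rho=(1-\sigma)/(1+\sigma)$.*

*(a) If $\rho\le (X-q_{Q(X)-1})/X^2$, then $E^*=Q(X)$. For each $X>1$, this condition holds for all $\sigma$ sufficiently close to 1.*

*(b) For every instance, $E^*>2(1-\rho^{1/3})\sqrt X$.*

Part (b) is uniform in $\delta$. It shows that the constant 2 is nearly attained even when a steep chord is held fixed and the tolerance tends to zero.

**Proof.** Fix $0<\eta\le1$, and take $W_m(y)=(1+\eta^2)q_m/(2y)$. By (2), the condition $v>W_n(h)$ reads

$$(1+\eta^2)q_n<X+v^2. \tag{9}$$

Suppose that (9) holds. Apply Lemma 2, and let $N$ be the number of final intervals.

Consider a final interval with $m_I\ge2$, and put $H=(1+\eta^2)/(2\eta)\ge1$. If $h_I>H$, then $\varphi(h_I)<\eta$, and (1) and (5) give

$$2h_Iw_I\le1+\varphi(h_I)^2<1+\eta^2.$$

This contradicts $w_I>W_{m_I}(h_I)$. Thus $h_I\le H$, and so $w_I>\eta\, q_{m_I}\ge\eta(m_I-1)$. Summing over these intervals and using $v>0$, we obtain

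$$n-N\le\sum_I(m_I-1)<\frac v\eta.$$

Consequently, (9) implies

$$E^*>n+1-\frac v\eta. \tag{10}$$

For (a), let $n=Q(X)-1$, so that $1\le q_n<X$. The hypothesis and (2) give $v^2\le(X-q_n)/X<1$. Hence $v^2(q_n-1)<X-q_n$, which is (9) with $\eta=v$. Now (10) gives $E^*>Q(X)-1$, and Theorem 1 gives equality in (a).

For (b), take $\eta=\rho^{1/6}$, and let $n\ge1$ be the largest integer that satisfies (9). Then $(n+1)^2/4\ge X/(1+\eta^2)$, so

$$n+1\ge\frac{2\sqrt X}{\sqrt{1+\eta^2}}\ge(2-\eta^2)\sqrt X.$$

Since $v/\eta=\eta^2\sqrt X$, the result follows from (10). ■

**Corollary 1** *With $n\ge3$ evaluations, the area of the largest parallelogram can always be reduced to at most $A/\lfloor n^2/4\rfloor$. No larger divisor can be guaranteed for all end values.*

**Proof.** Apply Theorem 1 with $X=q_n$, and Theorem 2(a) with any $X>q_n$. ■

For monotone functions the count is exact without any condition on the slope.

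**Corollary 2** *Let $g$ be an unknown nondecreasing function with given end values, and suppose that $X=(b-a)(g(b)-g(a))/\delta>1$. The least number of evaluations that guarantees $(y-x)(g(y)-g(x))\le\delta$ for all neighboring sample points $x<y$ is exactly $Q(X)$.*

**Proof.** Define the size of $[x,y]$ as $(y-x)(g(y)-g(x))/\delta$. Lemma 1(a) holds with equality, so the proof of Theorem 1 applies.

For the lower bound, assign labels and credits as in Lemma 2, with $W_m(y)=\delta q_m/y$, initial label $Q(X)-1$ and initial credit $g(b)-g(a)$. Let $g$ rise across each interval by its credit. An interval with label at least 2 then has size greater than 1. All final labels are therefore 1, and there are at least $Q(X)-1$ final intervals. ■

## 4 Uniform sampling

When the chord is not steep, the uniform grid can cost less than $Q(X)$. We now prove a lower bound for all slopes, which shows that the grid is exactly optimal over most of the range. It uses a second admissible family. Lemma 4 contains the analytic estimates, Lemma 5 verifies admissibility, and Theorem 3 draws the conclusions.

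For $s\ge1$, put $\theta=s-\sqrt{s^2-1/3}$.

**Lemma 4** *For $s\ge1$ and $u>1$,*

$$\varphi\!\left(s\,\tfrac{u+1}2\right)-\varphi(su)\le\theta, \tag{11}$$

$$\varphi\!\left(s\,\tfrac{u+1}2\right)+\varphi\!\left(s\,\tfrac{u+3}2\right)-\varphi(su)\le2\theta. \tag{12}$$

**Proof.** Let $D(u)$ and $G(u)$ be the left sides of (11) and (12) when $s=1$. We bound these first and then pass to general $s$.

*The bound $D\le1/6$.* Put $\alpha=\varphi(u)$ and $\beta=\varphi((u+1)/2)$. By (1), $y-1=(1-\varphi(y))^2/(2\varphi(y))$, and therefore

$$\frac\beta\alpha=2\left(\frac{1-\beta}{1-\alpha}\right)^2.$$

Suppose that $\beta>\alpha+1/6$. If $\alpha\le2/5$, the left side exceeds $17/12$, while the right side is below $2(5/6)^2<17/12$. If $\alpha>2/5$, the left side exceeds $7/6$, while the right side is below $2(13/18)^2<7/6$. Both cases are impossible.

*The bound $G\le0.367$.* For $u=1+t$ with $0<t\le0.1$,

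$$D(u)=\sqrt t\left(\sqrt{2+t}-\sqrt{1+t/4}\right)-\frac t2\le0.44\sqrt t-\frac t2\le0.0968.$$

Here we used that the expression in parentheses is increasing and is below $0.44$ at $t=0.1$. Since $\varphi(2)<0.268$, we get $G<0.365$ on this range.

For larger $u$, write $G=F-\varphi$, where $F(u)=\varphi((u+1)/2)+\varphi((u+3)/2)$ is convex and decreasing. For $0<\tau<1$, the tangent to $\varphi$ at $(\tau+1/\tau)/2$ is

$$T(u)=\frac{2\tau(1-\tau u)}{1-\tau^2}.$$

We have $G\le F-T$, and the convex function $F-T$ attains its maximum over an interval at an endpoint. The following values are rounded upward.

| Range of $u$ | $\tau$ | $T(u)$ | $F-T$ at left end | $F-T$ at right end |
|---|---|---|---|---|
| $[1.1,\,1.2]$ | $7/12$ | $(168-98u)/95$ | 0.357 | 0.365 |
| $[1.2,\,1.3]$ | $1/2$ | $(4-2u)/3$ | 0.362 | 0.363 |
| $[1.3,\,1.5]$ | $3/7$ | $(21-9u)/20$ | 0.364 | 0.360 |
| $[1.5,\,2]$ | $1/3$ | $(3-u)/4$ | 0.360 | 0.341 |
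| $[2,\,4]$ | $1/5$ | $(5-u)/12$ | 0.341 | 0.272 |

For $u\ge4$, we have $G(u)<F(4)<0.355$.

*General $s$.* For $y>1$, the binomial series gives $\varphi(y)=\sum_{k\ge0}c_ky^{-2k-1}$, with $c_0=1/2$ and all $c_k>0$. Put $z=s^{-2}\in(0,1]$. After multiplication by $s$, the left sides of (11) and (12) are power series in $z$. Their coefficients are nonnegative, because $(u+1)/2<u$.

It follows that $s$ times the left side of (11) is at most $D(u)\le1/6\le s\theta$. This proves (11).

Similarly, since $z^k\le z$ for $k\ge1$, the product of $s$ and the left side of (12) is at most $(1-z)G_0(u)+zG(u)$. Here the constant coefficient is

$$G_0(u)=\frac{u-1}{2u(u+1)}+\frac1{u+3}.$$

For $u\le1.3$ we have $G_0\le0.3/4+1/4=0.325$. The first term of $G_0$ is always below $1/11$, since $2u^2-9u+11>0$. Thus for $u\ge1.3$ we have $G_0<1/11+1/4.3<0.325$.

Finally,

$$2s\theta=R(z):=\frac{2/3}{1+\sqrt{1-z/3}}.$$

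The function $R$ is convex, with $R(1)>0.367$ and $R'(1)<0.042$. Therefore

$$R(z)\ge0.367-0.042(1-z)=0.325(1-z)+0.367z,$$

which proves (12). ■

**Lemma 5** *Fix $s\ge1$. Let $W_1=0$, and for $m\ge2$ let*

$$W_m(y)=\begin{cases}\varphi\big(y-(m-2)s\big)+(m-2)\theta&\text{for } y>(m-1)s,\\ +\infty&\text{otherwise.}\end{cases}$$

*This family is admissible, and $v>W_n(h)$ implies $E^*\ge n+1$.*

**Proof.** Let $m\ge3$, and put $u=(h_1+h_2)/s-m+2$. We may assume $u>1$, since otherwise the right side of (4) is infinite. Then $W_m(h_1+h_2)=\varphi(su)+(m-2)\theta$. For any integer $i$, set

$$u_1(i)=h_1/s-i+2,\qquad u_2(i)=h_2/s-(m-i)+2.$$

These numbers sum to $u+2$, and their difference changes by 2 when $i$ changes by 1. We can therefore choose $i$ so that both lie in $[(u+1)/2,\,(u+3)/2]$. In particular, both exceed 1.

If $2\le i\le m-2$, convexity and (12) give

$$W_i(h_1)+W_{m-i}(h_2)=\varphi(su_1(i))+\varphi(su_2(i))+(m-4)\theta\le\varphi(su)+(m-2)\theta.$$

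If $i\le1$, we use the pair $(1,m-1)$ instead. Since $u_2(1)\ge u_2(i)\ge(u+1)/2$, inequality (11) gives

$$W_1(h_1)+W_{m-1}(h_2)=\varphi(su_2(1))+(m-3)\theta\le\varphi(su)+(m-2)\theta.$$

The case $i\ge m-1$ is symmetric. This proves admissibility.

For $m\ge2$ we have $W_m\ge\varphi$. By (5), all final labels in Lemma 2 equal 1, so there are at least $n$ final intervals. ■

**Theorem 3** *(a) For every instance,*

$$\min\{h,\sqrt{3X}\}<E^*\le\min\{\lceil h\rceil+1,\;Q(X)\}<\min\{h,\sqrt{4X}\}+2.$$

*In particular, the better of the uniform grid and the two-round procedure costs less than $(2/\sqrt3)E^*+2$.*

*(b) If $\sigma\le\sqrt{2/3}\,(1-1/h)$, then $E^*=\lceil h\rceil+1$, so the uniform grid is optimal among all procedures.*

**Proof.** The middle inequality of (a) follows from Theorem 1 and the cost of the grid. From $q_{Q(X)-1}<X$ we get $(Q(X)-1)^2<4X+1$. Hence $Q(X)<2\sqrt X+2$, which gives the last inequality.

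For the first inequality, let $n=\lfloor\min\{h,\sqrt{3X}\}\rfloor$. We must show $E^*\ge n+1$, which is trivial for $n=1$. For $n\ge2$, apply Lemma 5 with $s=h/n$. Since $\varphi(2s)=2\big(s-\sqrt{s^2-1/4}\big)<2\theta$, we have

$$W_n(h)=\varphi(2s)+(n-2)\theta<n\theta=h-\sqrt{h^2-n^2/3}\le h-\sqrt{h^2-X}=v.$$

For (b), apply Lemma 5 with $s=1$ and $n=\lceil h\rceil\ge2$. Then $h>n-1$ and $\theta=1-\sqrt{2/3}$, so

$$W_n(h)<1+(h-1)\theta=h-\sqrt{2/3}\,(h-1)\le h-\sigma h=v.$$

■

**Corollary 3** *Fix the interval, the Lipschitz constant and end values with $\sigma<1$, and let $\delta$ be sufficiently small. The best set of points chosen from the instance alone costs exactly $\lceil h\rceil+1$. If $\sigma<\sqrt{2/3}$, no adaptive procedure costs less. If $\sigma>\sqrt3/2$, the two-round procedure costs at most $2\sqrt{1-\sigma^2}+o(1)<1$ times as much, as $\delta\to0$.*

**Proof.** For small $\delta$ we have $v\ge1$. A set of at most $\lceil h\rceil$ points leaves an interval $I$ with $h_I>1$. Choose a nondecreasing function whose slack on $I$ is $\min\{h_I,v\}$, and spread the remaining slack, which is at most $h-h_I$, over the rest of $[a,b]$. Then $v_I\ge1>\varphi(h_I)$, so $I$ is unfinished. This proves the first statement. The others follow from Theorems 1 and 3, since $h\to\infty$ and $X=h^2(1-\sigma^2)$. ■

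## 5 Midpoint sampling

We now return to the procedure of [9], whose cost we denote by $E_{\rm mid}$. It bisects exactly the unfinished dyadic subintervals of $[a,b]$, and the order in which it treats them does not affect the count. Theorem 4 shows that its worst case is given by the last expression in (3), with $K$ restricted to powers of two. Corollary 4 measures the loss.

**Theorem 4** *For every $X>1$, the maximum of $E_{\rm mid}$ over all instances with $A/\delta=X$ is*

$$P(X)=\min_{K=1,2,4,8,\dots}\left(K+\left\lceil\frac XK\right\rceil\right).$$

**Proof.** Let $B(I)$ be the number of bisections made within a dyadic interval $I$. We claim that $B(I)<X_I$ whenever $B(I)\ge1$. This is clear if $B(I)=1$. Otherwise, let $I_1,I_2$ be the halves of $I$. Induction and Lemma 1(a) give $1\le B(I_1)+B(I_2)<X_I/2$, and so

$$B(I)=1+B(I_1)+B(I_2)\le2\big(B(I_1)+B(I_2)\big)<X_I.$$

Let $K$ be a power of two, and call the $K$ dyadic intervals of length $h/K$ *cells*. At most $K-1$ longer intervals are bisected. By the claim and Lemma 1(a), fewer than $X/K$ bisections occur within the cells. Hence

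$$E_{\rm mid}\le2+(K-1)+(\lceil X/K\rceil-1),$$

which proves $E_{\rm mid}\le P(X)$.

For the reverse inequality, put $n=P(X)-1\ge2$, and choose the power of two $K$ with $3K/2<n\le3K$. The definition of $P$ gives $X>K(n-K)$. We mark dyadic intervals as follows.

- If $n\ge2K$, mark one half of each of $n-2K$ cells, and mark the other $3K-n$ cells whole.
- If $n<2K$, mark $n-K$ cells, including at least one from each pair of cells with a common parent. This is possible because $n-K>K/2$.

In both cases, the marked intervals and their dyadic ancestors number $n-1$, and

$$\sum_{I\text{ marked}}\frac1{h_I}=\frac{K(n-K)}h.$$

Keep $X$ fixed and let $\sigma\to1$, so that $h\to\infty$ and $v\to0$. By (1) and (2),

$$2h\sum_{I\text{ marked}}\varphi(h_I)\to K(n-K),\qquad 2hv\to X>K(n-K).$$

For $\sigma$ close to 1, we can therefore give the marked intervals slacks $v_I\in(\varphi(h_I),h_I]$ that sum to $v$. Let $f$ have slope $1-v_I/h_I$ on each marked interval and slope 1 elsewhere. This function has the prescribed end values. The marked intervals are unfinished, and by Lemma 1(b) so are their ancestors. The procedure thus uses at least $2+(n-1)=P(X)$ evaluations. ■

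For example, six evaluations always suffice to reduce the largest area to $A/9$, while the midpoint procedure can need seven.

**Corollary 4** *(a) $\limsup_{X\to\infty}P(X)/Q(X)=3/(2\sqrt2)\approx1.061$.*

*(b) On every instance $E_{\rm mid}\le2E^*$, and the constant 2 cannot be lowered.*

*(c) For every fixed $\sigma\in[0,1)$, $\limsup_{\delta\to0}E_{\rm mid}/E^*>1.02$.*

**Proof.** Some power of two $K\ge1$ lies in $[\sqrt{X/2},\sqrt{2X}]$. With this choice,

$$P(X)<\frac3{\sqrt2}\sqrt X+1. \tag{13}$$

On the other hand, $P(2K^2)=3K$ for every power of two $K$. Since $Q(X)\sim2\sqrt X$, this proves (a).

The midpoint procedure never bisects an interval of length at most 1, so $E_{\rm mid}<2h+1$. With (13) and Theorem 3(a), this gives

$$E_{\rm mid}<2\min\{h,\sqrt{3X}\}+1<2E^*+1.$$

Both costs are integers, so $E_{\rm mid}\le2E^*$. If $f$ is constant and $h$ is slightly above a power of two $K$, the midpoint procedure uses $2K+1$ evaluations, while the uniform grid costs $K+2$. This proves (b).

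For (c), divide $[a,b]$ into $K$ equal cells, where $K$ is a large power of two. If the right half of every cell is unfinished, then $E_{\rm mid}>3K$.

For $\sigma\le1/2$, let $f$ have slope $2\sigma$ on the left half of each cell and slope 0 on the right half. The right halves are unfinished when $h$ is slightly above $2K$, and then $E^*\le2K+2$. The upper limit is at least $3/2$.

For $\sigma>1/2$, use the slopes 1 and $2\sigma-1$. Each right half has size $h^2\sigma(1-\sigma)/K^2$, so we take $h$ slightly above $K/\sqrt{\sigma(1-\sigma)}$. By Theorem 3(a), the upper limit is at least

$$\max\left\{3\sqrt{\sigma(1-\sigma)},\ \frac32\sqrt{\frac{\sigma}{1+\sigma}}\right\}.$$

On $(1/2,1)$ the first term decreases and the second increases. They agree at $\sigma=\sqrt3/2$, where their value exceeds $1.021$. ■

## 6 Conclusions

For deterministic procedures, the worst case cost of the stopping rule of [9], over all instances with a given ratio $A/\delta>1$, is exactly $\lceil2\sqrt{\lceil A/\delta\rceil}\,\rceil$. Two rounds of interior evaluations attain it. The midpoint procedure is optimal for a single step, but for no fixed chord slope $\sigma<1$ is it asymptotically optimal over a whole run. Its worst case can be improved by a factor of up to $3/(2\sqrt2)$, asymptotically, when instances are grouped by $A/\delta$. For given end values the factor is up to 2. Neither factor can be exceeded.

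We have not found the exact optimum for every slope. Outside the ranges of Theorems 2(a) and 3(b), it is determined to within a factor $2/\sqrt3$ and two evaluations, and more closely for very steep chords. In particular, we do not know for which $\sigma$ between $\sqrt{2/3}$ and $\sqrt3/2$ adaptive sampling helps at small tolerances. The best expected cost of a randomized procedure also remains open.

## References

[1] I. Baran, E.D. Demaine, D.A. Katz. Optimally adaptive integration of univariate Lipschitz functions. Algorithmica 2008; 50: 255-278.

[2] M.Sh. Birman, M.Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Matematicheskii Sbornik 1967; 73(115): 331-355.

[3] P. Gaillard, S. Gerchinovitz, É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530.

[4] M. Kesseböhmer, A. Niemann. Exact asymptotic order for generalised adaptive approximations. arXiv:2312.16644.

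[5] J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. Journal of the Society for Industrial and Applied Mathematics 1957; 5: 105-136.

[6] N.P. Korneichuk. Optimization of adaptive algorithms for the renewal of monotone functions from the class $H^\omega$. Ukrainskii Matematicheskii Zhurnal 1993; 45(12): 1627-1634.

[7] E. Novak. Quadrature formulas for monotone functions. Proceedings of the American Mathematical Society 1992; 115: 59-68.

[8] A.G. Sukharev. A sequentially optimal algorithm for numerical integration. Journal of Optimization Theory and Applications 1979; 28: 363-373.

[9] Z.B. Zabinsky, R.L. Smith, B.P. Kristinsdottir. Estimating univariate black box functions with upper and lower bounds. Manuscript. Journal version: Optimal estimation of univariate black-box Lipschitz functions with upper and lower error bounds. Computers & Operations Research 2003; 30: 1539-1553.
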